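# A DETERMINISTIC 15/8-APPROXIMATION FOR VIRTUAL PRIVATE NETWORK DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *virtual private network design* (VPND), each terminal of an undirected network has a bound on the traffic it may send and a bound on the traffic it may receive. One has to fix a path for every ordered pair of terminals and to buy, at minimum linear cost, enough capacity for all traffic that obeys these bounds. Eisenbrand, Grandoni, Oriolo, and Skutella gave a randomized 3.55-approximation algorithm. The best published ratio known to us is 2.80, also in expectation. We prove two results. (1) A $\rho$-approximation algorithm for single-sink rent-or-buy with $\rho\ge 9/5$ yields a $(\rho+\varepsilon)$-approximation algorithm for VPND, for every fixed $\varepsilon>0$. (2) Single-sink rent-or-buy has a deterministic polynomial-time algorithm with ratio below $15/8$. Together they give a deterministic $15/8$-approximation algorithm for VPND with arbitrary thresholds. Its solution is a tree, and the guarantee holds against the best graph reservation.

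**Key words.** approximation algorithms, network design, rent-or-buy, derandomization

**AMS subject classifications.** 68W25, 90C27

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with nonnegative rational edge costs $c_e$, in which every terminal $v$ has integer thresholds $b_{out}(v)$ and $b_{in}(v)$. A traffic matrix is *valid* if each $v$ sends at most $b_{out}(v)$ and receives at most $b_{in}(v)$. The *(asymmetric) virtual private network design* problem asks for one path per ordered pair of terminals, and for capacities $u(e)$ that accommodate every valid matrix on these paths. The objective is to minimize $\sum_e c_eu(e)$, and we call the minimum $OPT$. A solution whose support is a tree is a *tree reservation*.

The model goes back to Fingerhut, Suri, and Turner [7] and to Duffield et al. [4]. It contains the Steiner tree problem [12]. Gupta, Kumar, and Roughgarden [13] obtained ratio 5.55. Eisenbrand, Grandoni, Oriolo, and Skutella [5] lowered this to 3.55, and Grandoni, Rothvoß, and Sanità [11] to 2.80. All three algorithms are randomized.

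**Conventions and a lower bound.** We contract edges of cost zero and write $\ell$ for shortest path distance. As in [5, 13], we split the terminals into $S$ unit senders and $R$ unit receivers, and assume $R\ge S\ge1$ by symmetry. Copies at the same vertex are stored by their multiplicity and will receive the same paths. Hence the thresholds may be given in binary.

An instance of *single-sink rent-or-buy* (SROB) has a root $o$ and clients $j$ with weights $w_j>0$. One seeks a tree $T$ containing $o$ that minimizes
$$\operatorname{cost}(T)=c(T)+\sum_j w_j\,\ell(j,T).$$

LEMMA 1. *Let $Z\subseteq E$, and let $f$ be a flow that carries all client weights to $o$. In polynomial time one can find a tree $T\ni o$ that contains every client of weight at least one and satisfies $\operatorname{cost}(T)\le c(Z)+\sum_{e\notin Z}c_ef_e$.*

*Proof.* Give the edges of $Z$ length zero and route all weights along a shortest path tree to $o$. Let $T$ consist of $o$ and the edges with flow at least one. If $f'$ is the new flow, then $\operatorname{cost}(T)\le\sum_e c_e\min\{1,f'_e\}$, which is at most the stated bound. □

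In particular, weights above one may be reduced to one.

For VPND we give every sender and receiver weight $1/S$ and define $\operatorname{cost}(T)$ by the same formula, without a root. Put capacity $S$ on $T$ and join each terminal to $T$ with one unit of capacity along a shortest path forest. This is a feasible tree reservation of cost at most $S\operatorname{cost}(T)$. The following lower bound is from [11].

LEMMA 2. *Let $P_{sr}$ be the paths of an optimal solution. There are edge sets $E_t$, one per terminal, with $\sum_tc(E_t)\le OPT$ and $P_{sr}\subseteq E_s\cup E_r$. Moreover, there are trees $T_s\ni s$ such that $F_s=c(T_s)+\frac1S\sum_r\ell(r,T_s)$ has average at most $OPT/S$ over the senders $s$.*

*Proof.* The sender–receiver pairs whose paths use $e$ contain no matching larger than $u(e)$. By König's theorem, at most $u(e)$ terminals cover them. Put $e$ into the sets of these terminals. Lemma 1 with root $s$ and $Z=E_s$ gives $F_s\le c(E_s)+\frac1S\sum_rc(E_r)$. □

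**Contribution of this paper.** Our main result, Theorem 5, is a deterministic polynomial-time $15/8$-approximation algorithm for VPND. The exponent of its running time is a very large constant.

In section 2 we transfer any ratio $\rho\ge9/5$ from SROB to VPND, up to an additive $\varepsilon$. The bound $F_s$ does not pay for connecting the other senders to $T_s$. We recover that cost by guessing a small part of the solution almost exactly.

In section 3 we reduce SROB to rounding a fractional cover of the clients by rooted trees, each of which serves bounded weight.

In section 4 we round such a cover. As in [5, 13], we sample clients at random. A sampled client, however, need not join the tree that we buy. It only obliges the tree to pass nearby, and its access path is shared by later traffic. The main work is to bound this traffic.

In section 5 we remove the randomness.

**Related work.** For $R=S$, ratio 2 is proved in [5]. Rothvoß and Sanità [16] obtained ratio $2+\varepsilon R/S$. Van Zuylen [19] derandomized the sampling approach to VPND at the price of a larger constant. The best published ratio for SROB known to us is 2.80. It combines core detouring [6] with the Steiner tree algorithm of Byrka et al. [1].

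The work closest to ours in method is the recent 1.288-approximation for Steiner tree by Li, Zeng, Zhang, and Zhang [15]. They separate distance scales by shifted thresholds, solve a linear program over small rooted trees, process these trees in the order of exponential clocks, and derandomize. Sections 3–5 have the same outline. Our additions deal with clients that stay off the tree. The plans of section 4 extend the witness trees of [1, 8], and sending a client to a sampled neighbor in depth-first order is an idea of [6]. The first phase of our rounding resembles randomized rounding for facility location [2]. Lemma 4 uses the argument with joins and Gomory–Hu trees by which Goyal, Olver, and Shepherd [10] settled the symmetric case.

## 2. From rent-or-buy trees to VPND

Let $\mathcal A$ be a $\rho$-approximation algorithm for SROB. Fix $\varepsilon>0$, and put $h=\lceil1/\varepsilon\rceil+7$ and $k=\lceil4\rho h/\varepsilon\rceil$.

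ALGORITHM 1. *For all nonempty $H,N\subseteq V$ with $|H|\le h+k$ and $|N|\le k$, do the following. Return the tree of least cost.*

1. *Set aside the $\min\{hS,R+S\}$ terminals farthest from $N$.*
2. *Contract $H$ to a root. Run $\mathcal A$ on the remaining terminals together with a client of weight one at each vertex of $N$. By Lemma 1, assume that the resulting tree contains $N$.*
3. *Add an optimal Steiner tree on $H$, computed as in [3], and take a spanning tree of the union.*

THEOREM 1. *If $\rho\ge9/5$, then Algorithm 1 yields a tree reservation of cost at most $(1+\varepsilon)(\rho+\varepsilon)OPT$.*

The proof rests on three lemmas. Call $(T,K,H_0,Y)$ *admissible* if the following hold:

- $K$ is a subtree of the tree $T$.
- $H_0$ is a nonempty set of at most $h$ vertices of $K$, including all those incident with edges of $T\setminus K$.
- $Y$ is a set of at most $hS$ terminals, and every other terminal has a nearest vertex of $T$ that is not in $V(K)\setminus H_0$.

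Its *value* is
$$\operatorname{val}=\rho\operatorname{cost}(T)-(\rho-1)\Big(c(K)+\frac1S\sum_{t\in Y}\ell(t,T)\Big)\ \ge\ c(T).$$

LEMMA 3. *For every admissible quadruple, Algorithm 1 returns a tree of cost at most $(1+\varepsilon)\operatorname{val}$.*

*Proof.* Cut an Euler tour of the doubled tree $T$ into $k$ equal arcs. This gives a set $N$ of at most $k$ vertices of $T$ such that every vertex of $T$ is within $\Delta=2c(T)/k$ of $N$. Let $H=H_0\cup(N\cap V(K))$. The Steiner tree on $H$ costs at most $c(K)$. After the contraction, the edges of $T\setminus K$ connect the set $V'=H\cup(V(T)\setminus V(K))\supseteq N$ to the root.

Put $a_t=\ell(t,N)$ and $b_t=\ell(t,V')$. Then $\ell(t,T)\le b_t\le a_t\le\ell(t,T)+\Delta$, and $b_t=\ell(t,T)$ for $t\notin Y$. If $Y'$ is the set from step 1, the resulting tree has cost at most
$$c(K)+\rho\,c(T\setminus K)+\frac1S\Big(\sum_{t\in Y'}a_t+\rho\sum_{t\notin Y'}b_t\Big).$$
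The bracket is at most $\rho\sum_tb_t-(\rho-1)\sum_{t\in Y'}a_t+\rho hS\Delta$. Moreover, $\sum_tb_t\le\sum_t\ell(t,T)+hS\Delta$, and $\sum_{t\in Y'}a_t\ge\sum_{t\in Y}\ell(t,T)$ by the choice of $Y'$. The total is at most $\operatorname{val}+2\rho h\Delta\le(1+\varepsilon)\operatorname{val}$. □

LEMMA 4. *If $R\le3S$, some tree $T$ has $\operatorname{cost}(T)\le\frac53\,OPT/S$.*

*Proof.* Write $A_{sr}=P_{sr}\cap E_s$ and $B_{sr}=P_{sr}\setminus E_s\subseteq E_r$. Draw a sender $s_0$ and a receiver $r_0$ uniformly and independently. For receivers $r$ and senders $s$, define
$$J_r=(A_{s_0r}\triangle A_{s_0r_0})\triangle B_{s_0r},\qquad J_s=(B_{sr_0}\triangle B_{s_0r_0})\triangle A_{sr_0}.$$
Let $\partial$ denote the set of vertices of odd degree. Then $U=\partial A_{s_0r_0}\triangle\{s_0\}$ has odd size, and $\partial J_t=U\triangle\{t\}$ for every terminal $t$. Put $x_e=|\{t:e\in J_t\}|/S$.

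We bound $\mathbb E\min\{1,x_e\}$ by subadditivity, with one contribution for each terminal $t$ that has $e\in E_t$. Suppose that a sender $s$ has $e\in A_{sr}$ for a fraction $\pi$ of the receivers. It contributes at most
$$\frac1S\big((1-\pi)+\pi\min\{1,3(1-\pi)\}\big)+\frac\pi S\le\frac5{3S}.$$
The first term comes from the sets $J_r$ when $s_0=s$, and the second from $J_s$. A receiver $r$ with $e\in B_{sr}$ for a fraction $\pi$ of the senders contributes at most $2\pi(1-\pi)/R+\pi/S\le 5/(3S)$. Hence some choice of $s_0,r_0$ has $\sum_ec_e\min\{1,x_e\}\le\frac53OPT/S$.

Regard $x$ as capacities, and join a new vertex $\infty$ to every terminal with capacity $1/S$. Delete $\infty$ from a Gomory–Hu tree [9] of this network. The remaining components partition $V$, and each is a minimum cut between $\infty$ and one of its own vertices. Some component $Q$ has $|Q\cap U|$ odd. For every $t\notin Q$, parity forces $J_t$ to cross this cut. Every $t\in Q$ contributes its edge to $\infty$. So the cut has capacity at least $(R+S)/S$, and all terminal weights can be routed within the capacities $x$ to a single vertex. Apply Lemma 1 with $Z=\{e:x_e\ge1\}$. □

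LEMMA 5. *If $R\ge3S$ and $\rho\ge9/5$, some admissible quadruple has value at most $(\rho+\varepsilon)OPT/S$.*

*Proof.* Root the tree $T_s$ of Lemma 2 at $s$, and attach every receiver to a nearest vertex of it. A leaf other than $s$ with attached weight below one can be deleted without increasing $F_s$. We may therefore assume that weight at least one is attached below every edge. The *depth* of a vertex is its distance from $s$ in $T_s$. A receiver has the depth of its attachment vertex.

Consider the edges for which less than $3/5$ of weight is attached outside the subtree below them. They form a path that starts at $s$ and has no side branches before its last vertex $v_s$. Call this path the *stem*, let $b_s$ be its length, and let $T'_s$ be the subtree rooted at $v_s$.

Let $r_s\ge b_s$ be the depth of the $3S$-th shallowest receiver, and put $r'_s=r_s-\varepsilon F_s$. Let $K_s$ consist of $v_s$ and the edges of $T'_s$ whose upper end has depth less than $r'_s$. Let $H_s$ consist of $v_s$ and the vertices of $K_s$ of depth at least $r'_s$.

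The subtrees rooted at the vertices of $H_s\setminus\{v_s\}$, each taken with its parent edge, are edge-disjoint. Those that reach depth $r_s$ have length above $\varepsilon F_s$, so there are at most $1/\varepsilon$ of them. Each of the others has weight at least one attached at depth less than $r_s$, so there are at most two. Hence $|H_s|\le h$.

Let $Y_s$ contain all senders, all receivers of depth less than $r_s$, and the $3S$ receivers farthest from $T_s$. Denote by $S\Lambda_s$ the sum of the distances of the latter to $T_s$. Then $(T'_s,K_s,H_s,Y_s)$ is admissible. Removing the stem affects receivers of total weight below $3/5$, all of them in $Y_s$. Therefore the value satisfies
$$\operatorname{val}_s\le\rho(F_s-b_s)-(\rho-1)\big(c(K_s)+\Lambda_s\big)+\tfrac35b_s+\frac1S\sum_{s'}\ell(s',T'_s).\tag{1}$$

The average depth of the $3S$ shallowest receivers is $\int_0^{r_s}(1-m(z)/3)\,dz$, where $m(z)$ is the weight at depth at most $z$. For $b_s<z<r'_s$, all edges that cross depth $z$ belong to $K_s$. If there is only one such edge, then $m(z)\ge3/5$, because that edge is not in the stem. Thus the integrand is at most $4/5$ times the number of crossing edges. The average depth is consequently at most $b_s+\frac45c(K_s)+\varepsilon F_s$.

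Now connect a sender $s'$ to $T'_s$ through a random one of the $3S$ shallowest receivers of $T_{s'}$. This gives
$$\ell(s',T'_s)\le b_{s'}+\tfrac45c(K_{s'})+\varepsilon F_{s'}+\tfrac13\Lambda_{s'}+\tfrac13\Lambda_s+\tfrac15b_s.$$
Insert this into (1) and average over $s$. The averages of $b_s$, $c(K_s)$, and $\Lambda_s$ get the coefficients $\frac95-\rho$, $\frac95-\rho$, and $\frac53-\rho$, none of which is positive. The average of $F_s$ gets the coefficient $\rho+\varepsilon$. □

Theorem 1 follows from Lemmas 3 and 5 if $R\ge3S$. Otherwise, apply Lemma 3 to the tree of Lemma 4, with $K=T$, with any one vertex as $H_0$, and with all terminals in $Y$.

## 3. Covering the clients by small trees

From now on we consider SROB with weights at most one. A *piece* $P$ consists of a tree $T_P\ni o$, a nonempty set of clients, and an attachment vertex in $T_P$ for each of these clients. We write $j\in P$ for its clients, and $d_{jP}$ for the distance from $j$ to its attachment vertex.

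A *cover* is a family of pieces with rates $y_P>0$ such that $\sum_{P\ni j}y_P=1$ for every client $j$. Its *value* is
$$LP=\sum_Py_P\Big(c(T_P)+\sum_{j\in P}w_jd_{jP}\Big).$$
It is *$M$-bounded* if the clients of each piece have total weight at most $M$. Covers may use edges of cost zero.

THEOREM 2. *Suppose that, for each fixed $M$, every $M$-bounded cover can be turned in deterministic polynomial time into a tree of cost at most $\rho\,LP$. Then SROB has a deterministic $(\rho+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$.*

Let $T^*$ be an optimal tree, of cost $\mathit{opt}$, and attach each client to a nearest vertex of $T^*$. For $K\ge1$, the clients can be divided into *$K$-groups* with the following properties. The groups are attached to edge-disjoint subtrees $T_i$ of $T^*$, and each has weight below $2K$. Each also has weight at least $K$, except possibly one whose subtree contains $o$. To find them, use edges of cost zero to make $T^*$ binary with one leaf per client. Then repeatedly cut off a lowest subtree of weight at least $K$.

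LEMMA 6. *For a fixed integer $K$, one can compute in polynomial time a $(2K+1)$-bounded cover of value at most $(1+5/K)\mathit{opt}+\frac1K\sum_jw_j\ell(j,o)$.*

*Proof.* For every nonempty set $H$ of at most $K^2$ vertices, compute an optimal Steiner tree $T_H$ on $H\cup\{o\}$. Minimize $\sum_Hy_Hc(T_H)+\sum_{j,H}w_jx_{jH}\ell(j,H)$ subject to
$$\sum_Hx_{jH}=1,\qquad0\le x_{jH}\le y_H,\qquad\sum_jw_jx_{jH}\le2Ky_H.$$
For a feasible solution, assign each $K$-group to a set $H\subseteq V(T_i)$ that is within $2c(T_i)/K^2$ of every vertex of $T_i$. This raises the connection cost by at most $4c(T_i)/K$. The distance from $T_i$ to $o$ is at most $\frac1K\sum_jw_j(\ell(j,T^*)+\ell(j,o))$, where the sum is over the group. The bound on the value follows.

We split each $H$ into pieces in the manner of [17]. Lay out consecutive intervals of lengths $x_{jH}$, starting at zero, in order of nonincreasing weight. For $u\in[0,y_H)$, take the clients whose intervals meet $u+y_H\mathbb Z$. Their weight is at most $1+\sum_jw_jx_{jH}/y_H\le2K+1$. Client $j$ is taken for a set of values $u$ of measure $x_{jH}$, and only polynomially many client sets occur. □

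The sum $\sum_jw_j\ell(j,o)$ can be much larger than $\mathit{opt}$. To control it, we cut the instance along the distance from a sparse set of vertices. This set is found by filtering balls, as in [18].

LEMMA 7. *Let $0<\varepsilon\le1$. One can list polynomially many sets $X\ni o$, one of which satisfies $\sum_{x\in X}\ell(x,T^*)\le\varepsilon\,\mathit{opt}$ and $\sum_jw_j\ell(j,X)\le12\,\mathit{opt}/\varepsilon$.*

*Proof.* Let $r_j$ be the least radius at which the ball around $j$ contains $o$ or clients of weight at least $1/\varepsilon$. Consider a $(2/\varepsilon)$-group whose weighted average distance to $T^*$ is $\bar d$. At least half of its weight is within $2\bar d$ of its attachment vertices. So every client $j$ of the group has $r_j\le\ell(j,T^*)+c(T_i)+2\bar d$. This also holds in the exceptional group. Hence $\sum_jw_jr_j\le4\,\mathit{opt}/\varepsilon$.

Select disjoint balls greedily by increasing radius. Let $X$ consist of $o$ and one client from each selected ball that misses $o$. Then $\ell(j,X)\le3r_j$ for all $j$. If each of these clients is drawn in proportion to weight, the expectation of $\sum_{x\in X}\ell(x,T^*)$ is at most $\varepsilon\,\mathit{opt}$. Using one common uniform random number for all draws leaves polynomially many outcomes. □

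*Proof of Theorem 2.* Fix the good set $X$ of Lemma 7. Regard the edges as segments and let $\phi(v)=\ell(v,X)$ for every point $v$. Choose an integer $L$ with $\ln L\ge1/\varepsilon$. Put $z_i=\theta L^i$, where $\ln\theta$ is uniform in $[0,\ln L)$.

The *cells* of level $i$ are the components of $\{\phi\le z_i\}$. The *children* of a cell are the cells of level $i-1$ inside it. We use polynomially many levels, from one with $z_i<\frac12\min_ec_e$ up to one at which $G$ is a single cell.

For every cell $Q$ of a level $i$ above the lowest, define an instance $I_Q$ on a copy of $G$.

- For each child $Q'$, contract $X\cap Q'$ to a client of weight one.
- Keep the original clients that lie in $Q$ but in no child.
- If $o\in Q$, the root is the contracted vertex containing $o$. Otherwise it is a new vertex.
- Join the root to every other contracted vertex by an artificial edge of cost $h_Q$. Here $h_Q$ is the largest edge length in a minimum spanning tree of $(X\cap Q,\ell)$, or zero if there is no edge.

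Since $Q$ is connected, $h_Q\le2z_i$.

(A) *Solutions of the instances $I_Q$ can be merged without loss.* By Lemma 1, the tree for $I_Q$ may be assumed to contain all contracted vertices. Then no client needs an artificial edge to reach it. Delete the artificial edges, and restore connectivity among the contracted vertices by at most equally many paths of length at most $h_Q$. By induction on the level, the union of the results connects each $X\cap Q$, and finally all of $X$. Every original client outside $X$ belongs to exactly one $I_Q$.

(B) *The optima add up to little more than $\mathit{opt}$.* Join $X$ to $T^*$ by shortest paths. Route to $o$ the client weights and one unit from each vertex of $X$. This gives a flow $f$ with $\sum_ec_e\min\{1,f_e\}\le(1+\varepsilon)\mathit{opt}$.

A *crossing* is a point of an edge $e$ at which $\phi$ equals some $z_i$. Let $\Xi$ be the sum of $z_i\min\{1,f_e\}$ over all crossings. The function $\phi$ has slope $\pm1$ along edges, and the thresholds have density $1/(z\ln L)$ at $z$. Hence $\mathbb E\,\Xi\le(1+\varepsilon)\mathit{opt}/\ln L\le2\varepsilon\,\mathit{opt}$.

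In $I_Q$, let every client follow its route in $f$. A contracted vertex follows the route of one of its members. Modify these routes in two ways. When a route enters or leaves a child, join the crossing to a nearest vertex of $X$, at distance $z_{i-1}$, and omit the part inside the child. When a route first reaches the boundary of $Q$, go to a nearest vertex of $X$ and then to the root, a length of at most $3z_i$. Excursions that turn around inside an edge can be cancelled.

The unmodified parts lie in disjoint portions of $G$ for different cells. By subadditivity of $\min\{1,\cdot\}$ and Lemma 1,
$$\sum_Q\mathit{opt}(I_Q)\le(1+\varepsilon)\mathit{opt}+4\Xi.$$

(C) *The distances to the roots are moderate.* An original client $j$ of $I_Q$ is within $3z_i\le3L\phi(j)$ of the root. A child that misses $o$ is within $2Lz_{i-1}$ of the root, and it has a crossing with $f_e\ge1$ on its boundary. So the weighted distances to the roots add up to at most $36L\,\mathit{opt}/\varepsilon+2L\,\Xi$.

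Apply Lemma 6 to every $I_Q$ with $K=\lceil L/\varepsilon^2\rceil$. By (B) and (C), the expected total value of the covers is at most $(1+O(\varepsilon))\mathit{opt}$. Round the covers and merge the trees by (A).

The instances depend on $\theta$ only through comparisons of the $z_i$ with the numbers $\phi(v)$ for $v\in V$ and $\ell(x,x')/2$ for $x,x'\in X$. We can therefore try all outcomes, for all listed sets $X$, and keep the best tree. Rescaling $\varepsilon$ completes the proof. □

## 4. A new rounding scheme for rent-or-buy

Fix a cover, and set
$$p_0=\tfrac4{15},\qquad\gamma=\ln\tfrac{15}4,\qquad\xi_0=0.36.$$

Each client will receive a random number of *marks*. A mark inherits the location and all other data of its client. The *elements* of a piece are its marks, which have size one, and its clients, which have size $w_j$.

A *plan* for a piece $P$ gives each element a *target*, which is either a mark of $P$ or the root. We require that following targets from any mark leads to the root.

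Suppose that we are given $p\in(0,1)$ and numbers $\lambda_j\ge0$ for $j\in P$. We always write $q=1-p$. Extend $T_P$ by giving each mark $x$ a pendant edge of cost $\lambda_x$ at its attachment vertex, called its *exit*. The *route* of an element runs in $T_P$ from its attachment vertex to that of its target. If the target is a mark, the route then takes the exit of that mark. Let $W_e$ be the number of marks, and $F_e$ the weight of the clients, whose routes use $e$. The *price* of the plan is
$$\sum_ec_e\big(1-q^{W_e}+pq^{W_e}F_e\big),\tag{2}$$
where the sum runs over tree edges and exits.

The exit costs that we need are as follows. For a client $j$ and a *level* $z\ge0$, call a piece $P\ni j$ *far* if $d_{jP}>z$, and *near* otherwise. Let $\xi=\xi_j(z)$ be the total rate of the far pieces, so that $\int_0^\infty\xi_j(z)\,dz=\sum_{P\ni j}y_Pd_{jP}$. For a time $t\ge\gamma$, put $p=e^{-t}$ and
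$$g(p,\xi)=\min\{1-p^\xi-p,\ p(p_0^{\xi-1}-1)\},$$
$$\lambda_{jP}(t)=\int_{\xi\le\xi_0}q\,[d_{jP}>z]\,dz+\int_{\xi>\xi_0}\Big(1-p^\xi+(q-g)[d_{jP}>z]\Big)dz.\tag{3}$$
Square brackets denote indicators. Let $\pi_P(t)$ be the least price of a plan for $P$ with these parameters.

ALGORITHM 2.

1. *Give each client $j$ a Poisson number of marks with mean $w_j$. Give each piece $P$ an exponential ringing time $\tau_P$ with rate $y_P$. Make all these choices independently, and let $\tau_j=\min_{P\ni j}\tau_P$.*
2. *Put one unit of flow on every tree $T_P$ with $\tau_P\le\gamma$.*
3. *If $\tau_j\le\gamma$, assign $j$ to a piece $P\ni j$ with $\tau_P\le\gamma$ that minimizes $d_{jP}$. Otherwise, assign $j$ to the first of its pieces to ring. Call its attachment vertex there its port, and let $D_j$ be the distance to it. Send $w_j$ from $j$ to its port.*
4. *For every piece $P$ with $t=\tau_P>\gamma$, take a plan of price $\pi_P(t)$. An element with $\tau_j\ge t$ is live. Each live element sends its size along $T_P$ to the attachment vertex of its target. If the target is a mark that is not live, the flow continues to that mark and from there to its port.*

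The port of every mark is connected to $o$ by edges with flow at least one. This follows by induction over time, and within a piece by induction along the targets. Likewise, the weight of every client reaches a vertex that is connected to $o$ by such edges. Lemma 1 therefore gives a tree of cost at most $\sum_ec_e\min\{1,f_e\}$, where $f$ is the total flow.

Let $L_{Pe}$ be the minimum of one and the total size of the live elements whose routes in $P$ use $e$. Write $L_{Px}$ for this quantity on the exit of $x$. Put $U_x=\sum_P[\tau_x<\tau_P]L_{Px}$, where the sum is over the pieces of step 4 that contain $x$. By subadditivity, the path from $x$ to its port is charged $D_x\min\{1,U_x\}$ in step 4. We bound this minimum level by level. The cost of the tree is then at most
$$\begin{aligned}\Phi={}&\sum_{\tau_P\le\gamma}c(T_P)+\sum_jw_jD_j+\sum_{\tau_P>\gamma}\Big(\sum_{e\in T_P}c_eL_{Pe}+\sum_{x\in P}d_{xP}[\tau_x<\tau_P]L_{Px}\Big)\\&+\sum_x\Big(\int_{\xi_x(z)\le\xi_0}[D_x>z]\,dz+U_x\int_{\xi_x(z)>\xi_0}[D_x>z]\,dz\Big).\end{aligned}$$

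THEOREM 3. *We have $\mathbb E\,\Phi\le\rho_0\,LP$, where $\rho_0=1+4\ln\frac{19}{15}-\frac{16}{225}<1.8745$.*

We first average over the ringing times and then over the marks. Define
$$\omega(\xi)=p_0^{1-\xi}-p_0+p_0\xi.$$

LEMMA 8. *For fixed marks,*
$$\mathbb E\,\Phi\le\sum_Py_P\Big(\gamma\,c(T_P)+\int_\gamma^\infty\pi_P(t)\,dt\Big)+\sum_jw_j\int_0^\infty\omega(\xi_j(z))\,dz+\sum_x\int_{\xi_x(z)\le\xi_0}\omega(\xi_x(z))\,dz.\tag{4}$$

*Proof.* We have $\Pr(\tau_P\le\gamma)\le\gamma y_P$. The event $D_j>z$ occurs in two ways. Either a far piece but no near piece rings by time $\gamma$, or neither kind does and the first piece to ring is far. So its probability is $\omega(\xi)$.

It remains to treat the terms that involve $L_{Pe}$ or $L_{Px}$. We use Harris's inequality [14]: bounded nondecreasing functions of independent random variables are nonnegatively correlated.

Fix $t>\gamma$, a plan, and an edge of the extended tree with parameters $W$ and $F$. Let $L$ be its truncated load, defined by the elements with $\tau_j\ge t$. Every element is live with probability $p$, and $L$ is nondecreasing in the ringing times. Now $1-L$ is the product of the $W$ indicators that a mark is not live and of the positive part of one minus the live client weight. All these factors are nonnegative and nonincreasing. Hence
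$$\mathbb EL\le1-q^W(1-pF).\tag{5}$$

Fix a mark $x$ and a level $z$, and put $I=[\tau_x<t]$ and $I'=I\cdot[D_x>z]$. If $I'=1$, some far piece has rung before $t$. Harris's inequality gives
$$\mathbb E(IL)\le q\,\mathbb EL,\qquad\mathbb E(I'L)\le(1-p^\xi)\,\mathbb EL.\tag{6}$$
We also need a joint bound. If a near piece rings by time $\gamma$, then $I+I'=1$. Conditioned on the opposite event, the ringing times remain independent, and $\Pr(I=1)=1-p\,p_0^{\xi-1}$. Applying Harris's inequality under this condition, we obtain
$$\mathbb E\big((I+I')L\big)\le\max\{1,\ 2-p^\xi-p\,p_0^{\xi-1}\}\,\mathbb EL=(1-p^\xi+q-g)\,\mathbb EL.\tag{7}$$

Collect the terms of $\Phi$ that involve the loads of $P$, including those inside the $U_x$. Let $\Psi_P(t)$ be their sum, with $t$ in place of $\tau_P$. By (3), (5), (6), and (7), we have $\mathbb E\Psi_P(t)\le\pi_P(t)$. On the event $\tau_P\ge t$, the value $\Psi_P(t)$ does not depend on $\tau_P$. As in [15, Proposition 5.1], the expected contribution of these terms is therefore
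$$y_P\int_\gamma^\infty\mathbb E\big([\tau_P\ge t]\,\Psi_P(t)\big)\,dt\le y_P\int_\gamma^\infty\pi_P(t)\,dt.\qquad\square$$

LEMMA 9. *Fix a piece $P$, a number $p\in(0,1)$, and exit costs $\lambda_j\ge0$. Let $m_e$ be the client weight attached below the edge $e$ of $T_P$. Over the random marks, the expected least price of a plan is at most*
$$p\sum_{e\in T_P}c_e\,\psi(p,m_e)+p\,\mu(p)\sum_{j\in P}w_j\lambda_j,$$
*where*
$$\mu(p)=\frac{2+p}{1+p},\qquad\psi(p,m)=\frac{2(1-e^{-m})}{1+p}+(2-p)me^{-m}+\frac{2(1-p)p^2}{(1+p)^2}.$$

*Proof.* Using edges of cost zero, make $T_P$ binary with one leaf per client. Lay out the clients in depth-first order as consecutive intervals of lengths $w_j$. Continue the tree below each leaf by repeatedly halving its interval, again with edges of cost zero. Every edge now corresponds to an interval.

Generate the marks by a Poisson process of rate one on the whole real line. Points of the process outside the client intervals stand for the root. Call an edge *marked* if its interval contains a mark. Put $\sigma=1/(1+p)$ and $\delta=\ln(1+p)$.

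(A) *Targets of the marks.* We work upwards. Every branch that contains marks has one *champion*, whose target is still open. The route of the champion will climb the whole branch, and we count this climb already. Let $\eta$ be the sum of $c_eq^{W_e}$ along the path from the top of the branch down through the exit of the champion, with the current values of $W_e$.

A mark $x$ starts with $\eta=\lambda_x$. Climbing an edge $e$ adds $pc_e$ to the price and $qc_e$ to $\eta$. Suppose that two branches $A$ and $B$ with marks meet at a vertex, and that $\eta_A\le\eta_B$. The champion of $B$ takes the champion of $A$ as its target. This adds $p\eta_A$ to the price, and the champion of $A$ continues with $\eta=q\eta_A$.

Such a meeting lowers the sum of all current values $\eta$ by $(1+p)\eta_A+|\eta_A-\eta_B|$. This sum never becomes negative. Let $Z$ be the sum of $|\eta_A-\eta_B|$ over all meetings. Since $1+q\sigma=2\sigma$, it follows that
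$$\sum_ec_e(1-q^{W_e})+p\sigma Z\le2p\sigma\sum_{e\text{ marked}}c_e+p\sigma\sum_x\lambda_x.\tag{8}$$

For a point $u$ in a branch $B$ below a vertex $v$, let $h(u,v)$ be the tree distance from $u$ to $v$, and put $\zeta(u,v)=\lambda_u+q\,h(u,v)$. A meeting never raises $\eta$. Hence
$$\eta_B\le\zeta(u,v)\quad\text{whenever $u$ is a mark in $B$.}\tag{9}$$

(B) *Targets of the clients.* The price is linear in the $F_e$. We may therefore choose a target separately for each point $u$ of a client interval, since the best of these targets is at least as good for the whole client. The price per unit of weight is $p$ times the *discounted length* $\sum c_eq^{W_e}$ of the route.

If a point of the process lies within distance $\delta$ of $u$ on the line, then $u$ takes the nearest one as its target. Otherwise $u$ is *isolated*. An isolated point climbs to its lowest ancestor $v$ that has marks below it, and takes the champion of the other branch at $v$. Let $\eta$ be the value of that branch. The discounted length of the route is at most
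$$h(u,v)+\eta\le(1+q)h(u,v)+\lambda_u+\big(\eta-\zeta(u,v)\big)^+.\tag{10}$$
If the piece has no marks, an isolated point takes the root, and (10) holds without its last term.

(C) *The last terms of (10) have expected total at most $\sigma\,\mathbb EZ$.* Fix $v$ with left branch $A$ and right branch $B$, and let $b$ be the left end of the interval of $B$. Condition on a nonempty set of marks in $A$.

A point $u$ of $B$ contributes at $v$ only if $[b,u+\delta]$ contains no point of the process. This has probability $\sigma e^{-(u-b)}$. On the other hand, $e^{-(u-b)}$ is the density of the leftmost mark of $B$ at $u$. When this mark is at $u$, (9) gives $(\eta_A-\zeta(u,v))^+\le(\eta_A-\eta_B)^+$.

So the points of $B$ contribute at most $\sigma$ times the expectation of $(\eta_A-\eta_B)^+$, counted only when both branches have marks. The argument for the points of $A$ is symmetric. Summing over $v$ proves (C). These terms are thus paid for by the term $p\sigma Z$ in (8).

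(D) *The remaining discounted lengths.* A point is isolated with probability $e^{-2\delta}$. Its nearest point of the process has density $e^{-2|u-u'|}$ at $u'$, which is symmetric in $u$ and $u'$. So the exits used by nonisolated points contribute at most $(1-e^{-2\delta})\sum_jw_j\lambda_j$ in expectation. The terms $\lambda_u$ in (10) contribute $e^{-2\delta}\sum_jw_j\lambda_j$.

Now fix a tree edge $e$. With probability $e^{-m_e}$ it is unmarked. In that case only the points of its own interval use it, and each is charged at most $(1+q)c_e=(2-p)c_e$.

If $e$ is marked, then $W_e\ge1$, and its use by isolated points is included in $\eta$. A nonisolated point $u$ with target $u'$ uses $e$ only if exactly one of $u,u'$ lies in the interval of $e$. The expected weight of such points is at most
$$4\int_0^\delta re^{-2r}\,dr\le4\int_0^\delta(e^r-1)e^{-2r}\,dr=2(1-\sigma)^2,$$
and each is charged at most $qc_e$.

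Multiply these contributions by $p$ and add the expectation of the right side of (8). This gives the claimed bound. □

*Proof of Theorem 3.* Insert Lemma 9 into (4) and substitute $p=e^{-t}$. We bound the coefficients of the two parts of $LP$.

(A) *Tree edges.* The coefficient of $y_Pc_e$ is $\gamma+\int_0^{p_0}\psi(p,m_e)\,dp$. Put $a=2\ln(1+p_0)$ and $b=2p_0-p_0^2/2$. The maximum of $e^{-m}(bm-a)$ over $m$ is $be^{-1-a/b}$. So the coefficient is at most
$$\gamma+a+be^{-1-a/b}+\Big(6p_0-p_0^2-10\ln(1+p_0)+\frac{4p_0}{1+p_0}\Big).$$
The four summands are at most $1.3218$, $0.4728$, $0.0709$, and $0.0072$. Their sum is below $1.873<\rho_0$.

(B) *Clients.* With all integrals taken over $0\le p\le p_0$, define
$$\beta=\int q\,\mu\,dp,\qquad\alpha(\xi)=\int(1-p^\xi)\,\mu\,dp,\qquad\Gamma(\xi)=\int g(p,\xi)\,\mu\,dp.$$
Then $\beta=2\ln(1+p_0)-p_0^2/2=0.43722\ldots$ and $\rho_0=1+2\beta$. By (3), a level $z$ of a client $j$ contributes $w_j\,dz$ times
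$$2\omega(\xi)+\beta\xi\quad\text{if }\xi\le\xi_0,\qquad\omega(\xi)+\alpha(\xi)+(\beta-\Gamma(\xi))\xi\quad\text{if }\xi>\xi_0.$$
It suffices to bound both expressions by $\rho_0\xi$.

(B.1) *The case $\xi\le\xi_0$.* The function $\omega$ is convex and $\omega(0)=0$. Hence $2\omega(\xi)\le2\xi\,\omega(\xi_0)/\xi_0\le1.4361\,\xi\le(1+\beta)\xi$.

(B.2) *The case $\xi>\xi_0$.* Put $\kappa(\xi)=(\omega(\xi)+\alpha(\xi))/\xi$. We have to show that $\kappa-\Gamma\le1+\beta$. The function $\omega+\alpha$ vanishes at zero and has a positive third derivative. So $\kappa(\xi)=\int_0^1(\omega+\alpha)'(s\xi)\,ds$ is convex. From $\mu\ge2-p$ we get
$$\alpha(\xi)\le p_0+\ln(1+p_0)-p_0^{1+\xi}\Big(\frac2{1+\xi}-\frac{p_0}{2+\xi}\Big).$$
This gives the first three of the values
$$\kappa(0.36)\le1.491,\qquad\kappa(0.4)\le1.472,\qquad\kappa(0.5)\le1.435,\qquad\kappa(1)=1+\beta,$$
and the fourth is exact.

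For $\xi\ge0.36$ and $p\le p_0$ we have $1-p^\xi-p\ge0.111$, so $\Gamma\ge0$. By convexity, this settles $\xi\ge0.5$.

Let $0.36\le\xi\le0.5$. For $p\le0.19$ we have $1-p^\xi\ge0.449>p\,p_0^{\xi-1}$, and thus $g=p(p_0^{\xi-1}-1)$. For $0.19\le p\le p_0$ we have $g\ge0.111$. Using $\mu\ge2-p$ again,
$$\Gamma(\xi)\ge0.0338\,(p_0^{\xi-1}-1)+0.015.$$
This is at least $0.055$ on $[0.36,0.4]$ and at least $0.046$ on $[0.4,0.5]$. By convexity of $\kappa$, we obtain $\kappa-\Gamma\le1.436<1+\beta$ on both intervals. □

## 5. Removing the randomness

We now apply the method of conditional expectations, first to the marks and then to the ringing times. The bounded weight of the pieces makes this possible in polynomial time.

THEOREM 4. *For fixed $M$ and $\varepsilon>0$, an $M$-bounded cover can be turned in deterministic polynomial time into a tree of cost at most $(\rho_0+\varepsilon)LP$.*

*Proof.* We prove the bound $(\rho_0+O(\varepsilon))LP$ for small $\varepsilon$. If $LP=0$, the root alone is a tree of cost zero, so assume $LP>0$. Let $n$ be the number of pieces plus the number of clients.

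(A) *Few marks per piece.* Call a piece *crowded* if its number $N$ of marks exceeds a constant $N_0$. In a crowded piece, let all elements target the root, and omit the truncation at one from its loads in $\Phi$. The proof of Lemma 8 then applies with $p(N+M)c(T_P)$ in place of $\pi_P(t)$. Since $N$ is Poisson with mean at most $M$, a large enough $N_0$ makes the expected extra cost at most $\varepsilon LP$.

In an uncrowded piece, a plan of least price can be found in polynomial time. Enumerate the targets of the marks, and let each client choose its cheapest target.

(B) *Few times.* Let $t^*=\gamma+\ln(n/\varepsilon)$. Divide $[0,t^*]$ into polynomially many *slots* of length at most $\varepsilon/(N_0n^2)$, with $\gamma$ as an endpoint. Regard $(t^*,\infty)$ as one last slot, and drop from $\Phi$ the loads of the pieces that ring in it.

In each bounded slot after $\gamma$, use the plan that belongs to its left endpoint. For $t\ge\gamma$ and $W_e\le N_0$, every nonzero bracket in (2) and every nonzero integrand in (3) has logarithmic derivative $O(N_0)$ in $t$. So the price of a fixed plan varies by a factor $1+O(\varepsilon)$ within a slot. Up to this factor, (4) remains valid, and its integrals over $t$ may be replaced by sums over the bounded slots.

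A *failure* is a client with $\tau_j>t^*$, or a pair of pieces that ring in the same bounded slot. All rates are at most one, so the expected number of failures is at most $2\varepsilon$. If there is no failure, the dropped loads are zero, and $\Phi$ still bounds the cost of the tree.

(C) *Fixing the marks.* Fix the number of marks client by client, never raising the conditional expectation of the modified right side of (4). This expectation can be computed in polynomial time. Each piece has polynomially many uncrowded configurations, and its contribution in the crowded case is linear in $N$. A number of marks above $N_0+1$ is never better than $N_0+1$. By the proof of Theorem 3, we obtain marks for which $\mathbb E\,\Phi\le(\rho_0+O(\varepsilon))LP$.

(D) *Making the loads local.* Consider a load $L=\min\{1,m\}$ in an uncrowded piece. Here $m$ is the live size within a set of elements of total size $s\le N_0+M$. Draw $k=\lceil(N_0+M)/\varepsilon^2\rceil$ of these elements independently, in proportion to size. Let $Y$ be $s/k$ times the number of live draws, and let $\tilde L$ be the average of $\min\{1,Y\}$ over the draws.

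The variable $Y$ has mean $m$ and variance at most $\varepsilon^2m$. Jensen's inequality gives $\tilde L\le L$. For $m\le1$ we have $(Y-1)^+\le\sqrt Y\,|Y-m|$, so the Cauchy–Schwarz inequality gives $\tilde L\ge(1-\varepsilon)L$. This extends to $m>1$, because $\tilde L$ is nondecreasing in $m$. Replacing each such $L$ by $\tilde L$ therefore yields a function $\tilde\Phi$ with $(1-\varepsilon)\Phi\le\tilde\Phi\le\Phi$.

(E) *Fixing the times.* Group the levels of each client into the intervals between consecutive distances $d_{jP}$. Then $\tilde\Phi$ is a nonnegative combination of polynomially many indicators. Each concerns at most one piece, a constant number of clients, and at most one level. It is thus determined by the slots and the order of the first ringing times in a constant number of disjoint families of pieces. These first ringing times are independent and have explicit distributions. This remains true after the slots of some pieces have been fixed.

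Count each indicator only when the slots of its first ringing times force it to be one. Add $2LP$ times the number of failures. The resulting quantity has expectation at most $(\rho_0+O(\varepsilon))LP<2LP$. Its conditional expectations can be computed by enumerating constant-length tuples of slots.

Fix the slot of each piece in turn without raising the conditional expectation. At the end the quantity is below $2LP$, so there is no failure. The slots then determine all indicators, and the quantity equals $\tilde\Phi$. Steps 2–4 of Algorithm 2 and Lemma 1 now give a tree of cost at most $\tilde\Phi/(1-\varepsilon)$.

There are polynomially many choices in all. Evaluating the exponentials with polynomially many bits adds at most $\varepsilon LP$ to the bound. □

THEOREM 5. *There is a deterministic polynomial-time algorithm that, for every instance of VPND, computes a tree reservation of cost at most $\frac{15}8\,OPT$. Single-sink rent-or-buy has a deterministic polynomial-time approximation algorithm with ratio below $\frac{15}8$.*

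*Proof.* Theorems 2 and 4 give ratio $\rho_0+\varepsilon$ for SROB, for every fixed $\varepsilon>0$. Since $9/5<\rho_0<15/8$, Theorem 1 gives the claim for VPND once $\varepsilon$ is small enough. □
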